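\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\t}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Covariance Steering With an Uncertain Terminal Time:\\ Controllability and Sharp Accuracy Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far covariance steering for continuous-time linear systems with additive martingale noise extends when the terminal time is random, independent of the noise, and not announced in advance. For a fixed terminal time, Liu and Tsiotras proved that a totally controllable system can be steered optimally between any two positive definite covariances. We first show that, when the noise channel is at no time contained in the control channel, their conclusion survives if and only if $1/w$ is integrable on no interval. Here $w$ is the density of the absolutely continuous part of the law of the terminal time. In particular, any continuous density puts a positive floor under the terminal mean square. We then compute this floor for uniformly controllable, index invariant systems as the standard deviation $\delta$ of the terminal time tends to zero. For log-concave laws, we describe the reachable covariances to leading order by nested matrix inequalities with exact constants. Over all laws, the largest floor has exact order $\delta^{1/r}$ when $r\ge2$ blocks of the controllability matrix are needed to span the noise channel.
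\end{abstract}

\section{Introduction}

A terminal specification is checked when some event takes place, such as touchdown or hand-over to another controller, and the time of that event is seldom known exactly. Covariance control theory, which treats the second moment of the state as the quantity to be assigned, has concentrated on two extremes. Either the covariance is held constant forever, or it is prescribed at one known instant.

The two extremes behave very differently. A stationary covariance must satisfy algebraic constraints \cite{hotz,georgiou}, whereas a terminal covariance can be chosen freely \cite{chenI,chenII,addendum}. Liu and Tsiotras \cite{LT} proved the latter for totally controllable time-varying systems driven by martingale noise through an arbitrary channel, together with the existence and uniqueness of the optimal control. They later found necessary and sufficient conditions on the coefficients for controllability, and determined the reachable covariances in discrete time \cite{LTreach}. Related results for noiseless systems and for noise preview appear in \cite{LZT,preview}. In more recent work, the final time is a deterministic decision variable \cite{pilipovsky,selim}. Random horizons have been studied in linear quadratic control without a covariance constraint \cite{huang,hu}, and in Schr\"odinger bridges where the drift is fully actuated and the killing rate is itself controlled \cite{eldesoukey}. To the best of our knowledge, it has not been determined which covariances can be reached at a random time that the controller neither chooses nor foresees.

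\textit{Contributions:}
First, we identify exactly the laws of the terminal time for which the main theorem of \cite{LT} remains true, when the noise channel is at no time contained in the control channel. Second, for every law, we show that each interior point of the reachable set has a unique optimal control. Third, and this is the main result, we determine the reachable set to leading order under small log-concave timing errors, for uniformly controllable and index invariant systems. For Gaussian errors of standard deviation $\delta$ and targets on the scale $\delta\sqrt{\log(1/\delta)}$, an output of relative degree $j+1$ retains the noise of a time span of length $2\delta\sqrt{j\log(1/\delta)}$, and there is asymptotically no other restriction. For the same systems, we also find the exact order of the worst floor when only the mean and variance of the terminal time are constrained.

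The mechanism behind the lower bounds is the classical fact that fast corrections need large inputs and large transients \cite{seidman,sussmann}. Limits that persist under unlimited control effort are also classical in stationary regulation \cite{kwakernaak}. What is new here is how the law of the terminal time decides which transients are affordable.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:model} gives examples of terminal times. Controllability is treated in Section~\ref{sec:contr}, optimality in Section~\ref{sec:opt}, and small timing errors in Section~\ref{sec:small}. Section~\ref{sec:ex} works out two examples. The Appendix contains the remaining proofs.

\section{Problem Formulation}\label{sec:prob}

On a filtered probability space satisfying the usual conditions, consider the system
\begin{equation}\label{sde}
\dd x(t)=A(t)x(t)\,\dd t+B(t)u(t)\,\dd t+C(t)\,\dd m(t),\qquad t\in[0,1],
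\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^p$. The initial state is $\F_0$-measurable, with zero mean and covariance $\Sigma_0\succ0$. The noise $m$ is a c\`adl\`ag square-integrable $(\F_t)$-martingale with $m(0)=0$ and $\dd\E[m(t)m\t(t)]/\dd t=D(t)$. As in \cite{LT}, $A\in\mathcal C^{n-1}$, $B\in\mathcal C^n$, and $C,D\in\mathcal C^0$. Let $W\triangleq CDC\t$, and let $\Phi$ be the transition matrix of $A$. We call the noise \emph{unmatched} at $t$ if $\range W(t)\not\subset\range B(t)$.

The terminal time $\tau$ takes values in $(0,1]$, is independent of $\F_1$, and has a known law $\mu$. Put
\[
F(t)\triangleq\mathbb P(\tau\le t),\qquad S(t)\triangleq1-F(t),\qquad \bar t\triangleq\sup\{t:S(t)>0\}.
\]
A control on $[0,\bar t)$ is \emph{admissible} if it is progressively measurable and
\begin{equation}\label{cost}
J(u)\triangleq\E\int_0^\tau u\t Ru\,\dd t=\E\int_0^{\bar t}S\,u\t Ru\,\dd t<\infty,
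\end{equation}
where $R(t)\succ0$ is continuous on $[0,1]$. The admissible controls form a Hilbert space $\mathcal U$ with squared norm $J$. Define
\[
\Sigma[u]\triangleq\E[x(\tau)x\t(\tau)]=\int\E[x(t)x\t(t)]\,\mu(\dd t),\qquad
\mathcal R\triangleq\{\Sigma[u]:u\in\mathcal U\},\qquad
\eta(\mu)\triangleq\inf_{u\in\mathcal U}\E|x(\tau)|^2 .
\]
We call $\mathcal R$ the \emph{reachable set} and $\eta(\mu)$ the \emph{floor}. A control is \emph{optimal} for $\Sigma_1$ if it minimizes $J$ subject to $\Sigma[u]=\Sigma_1$. Our task is to describe $\mathcal R$ and the optimal controls.

The lower bounds below hold for all admissible controls, which may be nonlinear, may use memory, and may spend any finite energy. The optimal controls turn out to be linear state feedback laws. They keep the mean at zero, so for them $\Sigma[u]$ is the covariance of $x(\tau)$.

Throughout, $|\cdot|$ is the Euclidean or spectral norm, and $\|Z\|\triangleq(\E|Z|^2)^{1/2}$. The letter $c$ denotes positive constants that may change from line to line and never depend on the control.

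\section{Terminal Time Model}\label{sec:model}

Let $w$ be the density of the absolutely continuous part of $\mu$. With the convention $1/0=\infty$, the decisive condition is
\begin{equation}\label{H}
\int_{\mathcal I}\frac{\dd t}{w(t)}=\infty\quad\text{for every interval $\mathcal I\subset[0,1]$ of positive length.}
\end{equation}
It says that the regular set of $w$, in the sense used for one-dimensional Dirichlet forms and degenerate variational integrals \cite{hamza,marcellini,decicco}, is empty. Three classes of laws illustrate it.
\begin{enumerate}
\item \textbf{Singular laws:} If $\tau$ is deterministic, discrete, or otherwise singular, then $w=0$ and \eqref{H} holds.
\item \textbf{Ordinary timing errors:} If $w$ is continuous and positive at even one point, then \eqref{H} fails.
\item \textbf{Irregular densities:} The uniform law on a closed nowhere dense set of measure $0.99$ satisfies \eqref{H}. So does the density proportional to $(1+\sum_k2^{-k}|t-r_k|^{-1/2})^{-2}$, where $(r_k)$ enumerates the rationals in $[0,1]$. This density is positive almost everywhere, because the sum is integrable.
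\end{enumerate}
The reciprocal of $w$ enters through the Cauchy--Schwarz inequality
\begin{equation}\label{CS}
\int_s^t\|x(\theta)\|\,\dd\theta\le\Big(\int_s^t\frac{\dd\theta}{w(\theta)}\Big)^{1/2}\|x(\tau)\|,
\end{equation}
which limits the transients on any interval where $1/w$ is integrable.

\section{Controllability of the State Covariance}\label{sec:contr}

Following the notation of \cite{LT}, let
\[
\Gamma_0\triangleq B,\qquad \Gamma_k\triangleq\dot\Gamma_{k-1}-A\Gamma_{k-1},\qquad
\Theta_j\triangleq[\Gamma_0\ \cdots\ \Gamma_{j-1}].
\]
Note that $\Gamma_k\in\mathcal C^{n-k}$. The pair $(A,B)$ is \emph{totally controllable} if $\rank\Theta_n=n$ on a dense subset of $[0,1]$, and \emph{uniformly controllable} if this holds everywhere. A uniformly controllable pair is \emph{index invariant} if every $\Theta_j$ has constant rank. Constant controllable pairs have all three properties. Let $Q_j(t)$ be the orthogonal projector onto $(\range\Theta_j(t))^\perp$, with $Q_0\triangleq I$.

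\begin{theorem}\label{thm:contr}
Let $(A,B)$ be totally controllable.
\begin{enumerate}
\item[(i)] If \eqref{H} holds, then every $\Sigma_1\succ0$ is reachable and has a unique optimal control.
\item[(ii)] If $1/w$ is integrable on an interval of positive length throughout which the noise is unmatched, then $\eta(\mu)>0$.
\end{enumerate}
Hence, when the noise is unmatched at all times, every $\Sigma_1\succ0$ is reachable if and only if \eqref{H} holds.
\end{theorem}

The case $\tau\equiv1$ of (i) is the existence and uniqueness statement of \cite[Theorem 2]{LT}. Each part rests on one lemma. For a deterministic input $u$ and for $g\in L^2(\mu;\R^n)$, put
\[
(Gu)(t)\triangleq\int_0^t\Phi(t,s)B(s)u(s)\,\dd s,\qquad
\zeta_g(s)\triangleq\int_{(s,1]}\Phi(t,s)\t g(t)\,\mu(\dd t).
\]
The function $\zeta_g$ is right-continuous and of bounded variation. Fubini's theorem and the product rule give
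\begin{equation}\label{adj}
\langle Gu,g\rangle_{L^2(\mu)}=\int_0^1u\t B\t\zeta_g\,\dd t,\qquad
\dd\zeta_g=-A\t\zeta_g\,\dd t-g\,\dd\mu .
\end{equation}

\begin{lemma}\label{lem:dense}
Let $(A,B)$ be totally controllable, let \eqref{H} hold, and let $s\in[0,1)$. The responses $Gu$ to square-integrable inputs that vanish before $s$ are dense in $L^2((s,1],\mu;\R^n)$.
\end{lemma}

\begin{proof}
Let $g$ be orthogonal to all these responses. By \eqref{adj} and right-continuity, $\Gamma_0\t\zeta_g=0$ on $[s,1)$. Suppose that $\Gamma_k\t\zeta_g=0$ on $[s,1)$ for some $k\le n-2$. Then, as measures on $(s,1)$,
\[
0=\dd(\Gamma_k\t\zeta_g)=\Gamma_{k+1}\t\zeta_g\,\dd t-\Gamma_k\t g\,\dd\mu .
\]
Taking absolutely continuous parts, $\Gamma_{k+1}\t\zeta_g=w\,\Gamma_k\t g$ almost everywhere. If the left side were nonzero at some point of $[s,1)$, it would be bounded away from zero on an interval. On that interval $1/w\le c\,w|g|^2$ almost everywhere, and the right side is integrable, contrary to \eqref{H}.

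By induction, $\Theta_n\t\zeta_g=0$ on $[s,1)$. Thus $\zeta_g$ vanishes on a dense subset of $[s,1)$, and therefore on all of it. The measure $\Phi(t,0)\t g(t)\mu(\dd t)$ then vanishes on every interval $(\theta,1]$ with $\theta\ge s$. Hence $g=0$ $\mu$-almost everywhere on $(s,1]$.
\end{proof}

The next estimate is the source of all our lower bounds. For $s<s'$, let $\mathcal E_{s,s'}Z\triangleq\E[Z|\F_{s'}]-\E[Z|\F_s]$. This is an orthogonal projection in $L^2(\mathbb P)$.

\begin{lemma}\label{lem:lower}
Let $1\le j\le n$, and let $\Theta_1,\dots,\Theta_j$ have constant rank on a compact interval $\mathcal I$. There is a constant $c$, independent of $\mu$, such that
\begin{equation}\label{lower}
\|v\t Q_j(t)x(t)\|\ge\Big(\int_s^{s'}v\t Q_jWQ_jv\,\dd\theta\Big)^{1/2}
-c(t-s)^{3/2}-c(t-s)^{j-1}\int_s^t\|\mathcal E_{s,s'}x(\theta)\|\,\dd\theta
\end{equation}
for all $u\in\mathcal U$, all unit vectors $v$, and all $s<s'\le t$ in $\mathcal I$ with $t<\bar t$.
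\end{lemma}

\begin{proof}
For $1\le i\le j$, the projector $Q_i$ is $\mathcal C^1$ on $\mathcal I$. Let $M_i\triangleq\dot Q_i+Q_iA$. Differentiating $Q_i\Gamma_k=0$ gives $M_i\Gamma_k=-Q_i\Gamma_{k+1}=0$ for $k\le i-2$. Hence $M_i=M_iQ_{i-1}$. Since $Q_iB=0$,
\[
\dd(Q_ix)=M_iQ_{i-1}x\,\dd t+Q_iC\,\dd m .
\]
Integrate from $s$ and apply $\mathcal E_{s,s'}$. With $y_i\triangleq Q_i\mathcal E_{s,s'}x$, we obtain, for $\theta\in[s,t]$,
\[
y_i(\theta)=\int_s^\theta M_iy_{i-1}\,\dd\theta'+\int_s^{\min(\theta,s')}Q_iC\,\dd m .
\]
Induction on $i\ge1$ yields $\|y_i(\theta)\|\le c(t-s)^{1/2}+c(t-s)^{i-1}\int_s^t\|y_0\|\,\dd\theta'$. Therefore
\[
\Big\|y_j(t)-\int_s^{s'}Q_jC\,\dd m\Big\|\le c\int_s^t\|y_{j-1}\|\,\dd\theta
\le c(t-s)^{3/2}+c(t-s)^{j-1}\int_s^t\|y_0\|\,\dd\theta .
\]
The It\^o isometry and $\|v\t y_j(t)\|\le\|v\t Q_j(t)x(t)\|$ now give \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contr}]
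(i) Fix $\Sigma_1\succ0$ and put $Y\triangleq\Sigma_1^{1/2}\Sigma_0^{-1/2}x(0)$. The uncontrolled solution $z$ of \eqref{sde} is continuous in mean square. Given $\varepsilon>0$, choose $0=t_0<\dots<t_M=1$ so that $\|z(t)-z(t_k)\|\le\varepsilon$ on $(t_k,t_{k+1}]$. By Lemma~\ref{lem:dense}, there are matrix-valued inputs $U_k$, vanishing before $t_k$, with $GU_k$ as close as we wish to $1_{(t_k,t_{k+1}]}I$ in $L^2(\mu)$. The control
\[
u(t)=\sum_kU_k(t)\big(Y-z(t_k)\big)
\]
is admissible, and for close enough approximations it gives $\|x(\tau)-Y\|\le2\varepsilon$.

Thus the closure of $\mathcal R$ contains every positive definite matrix. A convex set in finite dimensions has the same interior as its closure, so every $\Sigma_1\succ0$ is interior to the convex hull of $\mathcal R$. The claim follows from Theorem~\ref{thm:opt}, whose proof does not use the present theorem.

(ii) Choose $[s,b]$ in the interior of the given interval so that $B$ has constant rank on it. Since $w>0$ almost everywhere on the given interval, $b<\bar t$. Choose a unit vector $v$ with $v\t Q_1(s)W(s)Q_1(s)v>0$. After moving $b$ closer to $s$, \eqref{lower} with $j=1$ and $s'=t$, together with \eqref{CS}, gives
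\[
\|x(t)\|\ge c_1\sqrt{t-s}-c_2\|x(\tau)\|,\qquad t\in(s,b],
\]
with $c_1,c_2>0$ independent of $u$. Integration against $\mu$ yields $(1+c_2)\|x(\tau)\|\ge c_1\int_{(s,b]}\sqrt{t-s}\,\mu(\dd t)>0$.
\end{proof}

One might ignore the timing error and steer to a very small covariance at a nominal time $T$, for instance with the optimal control of \cite{LT}. The tighter the nominal target, the larger the following lower bound on the true terminal error.

\begin{corollary}\label{cor:tight}
Let $(A,B)$ be uniformly controllable and index invariant. Let $w$ be bounded away from zero near $T\in(0,1)$, and let $Q_j(T)W(T)\ne0$ for some $j\ge1$. For all small $\varepsilon>0$, every admissible control with $\E|x(T)|^2\le\varepsilon$ satisfies
\[
\E|x(\tau)|^2\ge
\begin{cases}c\log(1/\varepsilon),&j=1,\\ c\,\varepsilon^{2-2j},&j\ge2.\end{cases}
\]
\end{corollary}

\begin{proof}
Take a unit vector $v$ with $v\t Q_jWQ_jv>0$ at $T$. Apply \eqref{lower} with $(s,s',t)=(T-2\ell,T-\ell,T)$ and use the Cauchy--Schwarz inequality. For suitable constants $c_0,\ell_0>0$ and all $\ell\in[c_0\varepsilon,\ell_0]$, this gives
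\[
\int_{T-2\ell}^T\|\mathcal E_{T-2\ell,T-\ell}\,x(\theta)\|^2\,\dd\theta\ge c\,\ell^{2-2j}.
\]
The projections corresponding to $\ell=2^{-k}$ are mutually orthogonal. Sum over these values of $\ell$, and use Bessel's inequality and the lower bound on $w$.
\end{proof}

\section{Optimal Control of the State Covariance}\label{sec:opt}

The result of this section holds for every law $\mu$. Besides giving the optimal control, it turns approximate reachability into exact reachability. The proof uses Lagrange duality in place of the global inverse function theorem used in \cite{LT}.

\begin{theorem}\label{thm:opt}
Let $\Sigma_1$ be an interior point of the convex hull of $\mathcal R$ in the space of symmetric matrices. Then $\Sigma_1\in\mathcal R$, and its optimal control exists and is unique. This control is a linear state feedback with bounded gain.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of deterministic controls in $\mathcal U$. The operator $G:\mathcal H\to L^2(\mu;\R^n)$ is Hilbert--Schmidt, since $\int\!\int_0^tS(s)^{-1}\dd s\,\mu(\dd t)=\bar t$. By \eqref{adj}, $G^*g=S^{-1}R^{-1}B\t\zeta_g$. For symmetric $\Lambda$, define
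\[
q_\Lambda(u_0)\triangleq\langle u_0,(I+G^*\Lambda G)u_0\rangle_{\mathcal H},\qquad
\psi(\Lambda)\triangleq\inf_{u\in\mathcal U}\big\{J(u)+\trace(\Lambda\Sigma[u])\big\}.
\]
Let $\mathcal D$ be the set of $\Lambda$ such that $q_\Lambda(u_0)>0$ for all $u_0\ne0$. Because $G$ is compact, $q_\Lambda$ is coercive for $\Lambda\in\mathcal D$, and $\mathcal D$ is open. For $\Lambda\in\mathcal D$, applying this coercivity pathwise shows that the expression in braces is a strongly convex quadratic functional on $\mathcal U$. Its coefficients are affine in $\Lambda$. It therefore has a unique minimizer $u_\Lambda$, which depends smoothly on $\Lambda$, and $\nabla\psi(\Lambda)=\Sigma[u_\Lambda]$.

First, we show that $\psi=-\infty$ outside $\mathcal D$. For $a\in\R^n$, $u_0\in\mathcal H$, and $y\triangleq Gu_0$, the control $u=(a\t x(0))u_0$ gives
\begin{equation}\label{test}
J(u)+\trace(\Lambda\Sigma[u])=\trace(\Lambda\Sigma[0])+2a\t\Sigma_0\zeta_{\Lambda y}(0)+(a\t\Sigma_0a)\,q_\Lambda(u_0).
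\end{equation}
If $q_\Lambda$ takes a negative value, this is unbounded below in $a$. Otherwise $q_\Lambda\ge0$ and $q_\Lambda(u_0)=0$ for some $u_0\ne0$, so that $u_0=-S^{-1}R^{-1}B\t\zeta_{\Lambda y}$. Suppose that $\zeta_{\Lambda y}(0)=0$. Then
\[
\zeta_{\Lambda y}(s)=-\int_{(0,s]}\Phi(t,s)\t\Lambda y(t)\,\mu(\dd t),
\qquad\text{and hence}\qquad
|u_0(s)|\le\frac{c}{S(s)}\int_0^s|u_0|\,\dd t .
\]
Gr\"onwall's inequality forces $u_0=0$ on $[0,\bar t)$, a contradiction. Thus $\zeta_{\Lambda y}(0)\ne0$, and \eqref{test} is again unbounded below, because $\Sigma_0\succ0$.

Next, choose finitely many controls $u_i$ such that the convex hull of the matrices $\Sigma[u_i]$ contains a ball about $\Sigma_1$. For some $\rho>0$,
\[
\psi(\Lambda)-\trace(\Lambda\Sigma_1)\le\max_iJ(u_i)-\rho|\Lambda| .
\]
The left side is upper semicontinuous and vanishes at $\Lambda=0$. It therefore attains its maximum at some $\Lambda$, which must belong to the open set $\mathcal D$. Its gradient vanishes there, so $\Sigma[u_\Lambda]=\Sigma_1$. Since $u_\Lambda$ is the only minimizer in the definition of $\psi(\Lambda)$, every other control reaching $\Sigma_1$ costs more.

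Finally, we derive the feedback form. Stationarity at $u=u_\Lambda$ reads
\begin{equation}\label{stat}
S(t)R(t)u(t)=-B\t(t)\,\E[\zeta_{\Lambda x}(t)|\F_t]\quad\text{for almost every }t<\bar t .
\end{equation}
For $s<\bar t$, let $G_su_0\triangleq G(1_{(s,1]}u_0)$, and define $Z_s:\R^n\to L^2(\mu;\R^n)$ by $Z_s\xi\triangleq1_{(s,1]}\Phi(\cdot,s)\xi$. Let $\tilde u$ and $\tilde x$ be the conditional expectations of $1_{(s,1]}u$ and $1_{(s,1]}x$ given $\F_s$. Then \eqref{sde} gives $\tilde x=Z_sx(s)+G_s\tilde u$, and \eqref{stat} gives $\tilde u=-G_s^*\Lambda\tilde x$. The operators $I+G_s^*\Lambda G_s$ are coercive uniformly in $s$. Hence
\[
\E[\zeta_{\Lambda x}(s)|\F_s]=Z_s^*\Lambda\tilde x=\Pi(s)x(s),\qquad
\Pi(s)\triangleq Z_s^*\big[\Lambda-\Lambda G_s(I+G_s^*\Lambda G_s)^{-1}G_s^*\Lambda\big]Z_s .
\]
The matrix $\Pi$ is deterministic and right-continuous. The operator norm of $Z_s$ is at most $c\sqrt{S(s)}$, so $|\Pi(s)|\le cS(s)$. By \eqref{stat}, $u=-S^{-1}R^{-1}B\t\Pi x$, and this gain is bounded.
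\end{proof}

\section{Reachable Covariances Under Small Timing Errors}\label{sec:small}

In this section, $(A,B)$ is uniformly controllable and index invariant, as in \cite[Theorem 1]{LT}. The terminal time has a fixed mean $T\in(0,1)$ and standard deviation $\delta>0$. We write $L\triangleq\log(1/\delta)$.

Except in the last subsection, $\tau$ has a log-concave density. Define the \emph{lead times}
\begin{equation}\label{lead}
h_0\triangleq0,\qquad h_j\triangleq T-F^{-1}(\delta^{2j}),\quad 1\le j\le n,
\end{equation}
and the \emph{margin} of a symmetric matrix $\Sigma$,
\[
\gamma(\Sigma)\triangleq\min\big\{v\t\big(\Sigma-h_jW(T)\big)v:\ 0\le j\le n-1,\ |v|=1,\ Q_j(T)v=v\big\}.
\]
Thus $\gamma(\Sigma)\ge0$ is equivalent to the nested inequalities
\begin{equation}\label{lmi}
Q_j(T)\big(\Sigma-h_jW(T)\big)Q_j(T)\succeq0,\qquad j=0,1,\dots,n-1 .
\end{equation}
Our main result says that \eqref{lmi} describes $\mathcal R$ to leading order.

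\begin{theorem}\label{thm:main}
Let $(A,B)$ be uniformly controllable and index invariant. For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. Let $\tau$ have any log-concave density with mean $T$ and standard deviation $\delta<\delta_0$. Let $\Sigma_1\succeq0$, and put $\sigma\triangleq h_1+\trace\Sigma_1$.
\begin{enumerate}
\item[(i)] If $\gamma(\Sigma_1)\le-\varepsilon\sigma$, then no admissible control reaches $\Sigma_1$.
\item[(ii)] If $\gamma(\Sigma_1)\ge\varepsilon\sigma$, then $\Sigma_1$ is reachable and has a unique optimal control.
\end{enumerate}
\end{theorem}

\begin{remark}
The quantiles in \eqref{lead} have a simple meaning. A displacement that needs the block $\Gamma_j$, carried out in a time of order $\delta$, overshoots by a factor of order $\delta^{-j}$. It is affordable in mean square only while the probability that $\tau$ has occurred is below $\delta^{2j}$. The controller thus loses one block of the controllability matrix at each time $T-h_j$. This is why \eqref{lmi} has the same nested form as the discrete-time reachable set in \cite[Theorem 3]{LTreach}, where directions are lost as the remaining steps run out.
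\end{remark}

Below, $o(\cdot)$ refers to $\delta\to0$. All constants and all $o(\cdot)$ terms are uniform in the law and in the target. They may depend on the system, $\Sigma_0$, $T$, and $\varepsilon$. Log-concavity is used only through the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:lc}
For small $\delta$ and $1\le j\le n$, the following hold.
\begin{enumerate}
\item[(a)] $\delta/4\le h_1\le6\delta L$ and $h_j\le2jh_1$.
\item[(b)] With $\ell\triangleq h_1/\sqrt L$, we have $F(T-h_j-\ell)=o(\ell^{2j})$.
\item[(c)] There are $s<T<b<\bar t$ with $b-s\le c\delta L$ such that
\[
(b-s)^{2j-2}\int_s^b\frac{\dd t}{w(t)}=o(1),\qquad \int_{(s,b]}(t-s)\,\mu(\dd t)=h_j+o(h_1).
\]
\end{enumerate}
\end{lemma}

\subsection{Necessity of the Nested Inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\Sigma_1=\Sigma[u]$, so that $\|x(\tau)\|^2\le\sigma$. It suffices to show that $\gamma(\Sigma_1)\ge-o(\sigma)$. The terms with $j=0$ are nonnegative. Fix $j\ge1$ and a unit vector $v$ with $Q_j(T)v=v$, and take $s,b$ from Lemma~\ref{lem:lc}(c). On $[s,b]$ we have $Q_j(t)v=v+o(1)$ and $W(t)=W(T)+o(1)$. Hence \eqref{lower} with $s'=t$, \eqref{CS}, and the first estimate in (c) give
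\[
\big((t-s)\,v\t W(T)v\big)^{1/2}\le\|v\t x(t)\|+o(1)\big(\|x(t)\|+\sqrt{t-s}+\sqrt\sigma\big),\qquad t\in(s,b].
\]
Take norms in $L^2((s,b],\mu)$. By the second estimate in (c), and since $h_j\le c\sigma$,
\[
\big(h_j\,v\t W(T)v\big)^{1/2}\le(v\t\Sigma_1v)^{1/2}+o(\sqrt\sigma).
\]
Squaring gives $v\t(\Sigma_1-h_jW(T))v\ge-o(\sigma)$.
\end{proof}

\subsection{Sufficiency of the Nested Inequalities}

We first divide the target among the time intervals between successive lead times. The next lemma is a version, with bounded matrices, of the equivalence between Theorems 2 and 3 of \cite{LTreach}.

\begin{lemma}\label{lem:split}
Let $h_1>0$ and $\gamma(\Sigma)>0$. There are $\Sigma'\succeq0$ and matrices $K_1,\dots,K_n$ such that
\[
\Sigma=\Sigma'+\sum_{j=1}^n(h_j-h_{j-1})K_jW(T)K_j\t,\qquad
\range(K_j-I)\subset\range\Theta_j(T),\qquad |K_j|\le\frac{|\Sigma|}{\gamma(\Sigma)} .
\]
\end{lemma}

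To realize this decomposition, put $\hat x(t)\triangleq\Phi(T,t)x(t)$, $\hat B(t)\triangleq\Phi(T,t)B(t)$, and $\hat m(t)\triangleq\int_0^t\Phi(T,\theta)C\,\dd m$. Then
\[
\hat x(t)=\hat x(0)+\hat m(t)+\int_0^t\hat Bu\,\dd\theta .
\]
The intensity $\hat W(t)\triangleq\Phi(T,t)W(t)\Phi(T,t)\t$ of $\hat m$ is continuous and equals $W(T)$ at $T$. Let $P_j(t)$ be the orthogonal projector onto $\mathcal V_j(t)\triangleq\range(\Phi(T,t)\Theta_j(t))$. It is $\mathcal C^1$, and $P_n=I$.

By a \emph{shift by $\xi$ on $[s,s+\ell]$} we mean the minimum-energy input
\[
u=1_{[s,s+\ell]}\hat B\t N^{-1}\xi,\qquad N\triangleq\int_s^{s+\ell}\hat B\hat B\t\,\dd t .
\]
It is admissible when $\xi$ is $\F_s$-measurable and square-integrable. Its contribution to $\hat x(t)$ equals $\xi$ for $t\ge s+\ell$, and at all times it satisfies
\begin{equation}\label{peak}
\Big|\int_0^t\hat Bu\,\dd\theta\Big|^2\le c\,\ell\,\xi\t N^{-1}\xi .
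\end{equation}
The right side is controlled by a directional, time-varying form of Seidman's estimate \cite{seidman}.

\begin{lemma}\label{lem:gram}
Let $[s,s+\ell]\subset[0,1]$, and let $\theta\in[0,1]$ satisfy $|\theta-s|\le2\ell$. Then $N\succ0$, and $\xi\t N^{-1}\xi\le c\,\ell^{1-2j}|\xi|^2$ for all $1\le j\le n$ and $\xi\in\mathcal V_j(\theta)$.
\end{lemma}

Lemmas~\ref{lem:split} and \ref{lem:gram} are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We may assume that $\varepsilon\le1$. Let $\Sigma$ be any symmetric matrix with $|\Sigma-\Sigma_1|\le\varepsilon\sigma/2$. We will construct $u\in\mathcal U$ with
\begin{equation}\label{approx}
|\Sigma[u]-\Sigma|=o(\sigma).
\end{equation}
This is enough. If $\Sigma_1$ were not interior to the convex hull of $\mathcal R$, then $\mathcal R$ would lie in a half-space with $\Sigma_1$ on its boundary. Some $\Sigma$ as above would then be at distance at least $\varepsilon\sigma/2$ from $\mathcal R$, contradicting \eqref{approx} for small $\delta$. So Theorem~\ref{thm:opt} applies.

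Since $\gamma(\Sigma)\ge\varepsilon\sigma/2$ and $|\Sigma|\le2\sigma$, Lemma~\ref{lem:split} provides $\Sigma'$ and $K_j$ with $|K_j|\le4/\varepsilon$. Put $\ell\triangleq h_1/\sqrt L$ and $s_j\triangleq T-h_j-2\ell$. By Lemma~\ref{lem:lc}, for small $\delta$,
\begin{equation}\label{times}
0<s_n\le\dots\le s_1<T,\qquad T-s_j\le ch_1,\qquad F(s_j+\ell)=o(\ell^{2j}).
\end{equation}
Define
\[
Y\triangleq(\Sigma')^{1/2}\Sigma_0^{-1/2}x(0),\qquad
\Delta_1(t)\triangleq\hat m(\max(t,s_1))-\hat m(s_1),\qquad
\Delta_j\triangleq\hat m(s_{j-1})-\hat m(s_j)\quad(2\le j\le n).
\]
We will make $x(\tau)$ close to
\[
X\triangleq Y+K_1\Delta_1(\tau)+\sum_{j=2}^nK_j\Delta_j .
\]

First, we compute the covariance of $X$. Its summands are uncorrelated. For $j\ge2$, we have $\E[\Delta_j\Delta_j\t]=(h_j-h_{j-1})W(T)+o(h_1)$. The covariance of $\Delta_1(\tau)$ is $\int_{s_1}^1S\hat W\,\dd t$. Here
\[
\int_{s_1}^1S\,\dd t=T-s_1+\int_0^{s_1}F\,\dd t=h_1+o(h_1),
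\]
because $F(s_1)\le\delta^2$. By Chebyshev's inequality, the times beyond $T+\sqrt\delta$ contribute at most $\delta^{3/2}=o(h_1)$ to this integral. So the covariance of $\Delta_1(\tau)$ is $h_1W(T)+o(h_1)$, and
\begin{equation}\label{covX}
\E[XX\t]=\Sigma+o(\sigma).
\end{equation}

Next, we build $u$ as a sum of shifts, whose intervals may overlap. By linearity, $\hat x=\hat x_0+\hat x_1+\dots+\hat x_n$, where each term consists of one part of the uncontrolled motion and the shifts that respond to it.

\emph{The initial state and the noise up to $s_n$.} Shift by $Y-\hat x(0)-\hat m(s_n)$ on $[s_n,s_n+\ell]$. Then $\hat x_0(t)=Y$ for $t\ge s_n+\ell$. At earlier times, \eqref{peak} and Lemma~\ref{lem:gram} give $\|\hat x_0(t)-Y\|^2\le c(1+\sigma)\ell^{2-2n}$. By \eqref{times},
\[
\|\hat x_0(\tau)-Y\|^2\le c(1+\sigma)\ell^{2-2n}F(s_n+\ell)=(1+\sigma)\,o(\ell^2)=o(\sigma).
\]

\emph{The noise on $(s_j,s_{j-1}]$, for $2\le j\le n$.} Shift by $P_j(s_{j-1})(K_j-I)\Delta_j$ on $[s_{j-1},s_{j-1}+\ell]$. Since $P_j(T)(K_j-I)=K_j-I$, after this interval
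\[
\hat x_j(t)-K_j\Delta_j=\big(P_j(s_{j-1})-P_j(T)\big)(K_j-I)\Delta_j ,
\]
which has mean square at most $ch_1^3$. At earlier times, the mean square of $\hat x_j(t)-K_j\Delta_j$ is at most $c\ell^{2-2j}h_1$, again by \eqref{peak} and Lemma~\ref{lem:gram}. Therefore
\[
\|\hat x_j(\tau)-K_j\Delta_j\|^2\le ch_1^3+c\ell^{2-2j}h_1F(s_{j-1}+\ell)=o(h_1).
\]

\emph{The noise after $s_1$.} Divide $[s_1,1]$ into equal cells of length at most $\delta^2$. For each cell except the last, let $\Delta$ be the increment of $\hat m$ over the cell and let $s$ be its right endpoint. Shift by $P_1(s)(K_1-I)\Delta$ on the next cell. By Lemma~\ref{lem:gram} with $j=1$, the contribution of this shift never exceeds $c|\Delta|$.

At time $t$, the difference $\hat x_1(t)-K_1\Delta_1(t)$ is a sum of orthogonal terms, one for each cell that has begun. The two latest cells contribute at most $c\delta^2$ to its mean square. Each earlier cell contributes the term $(P_1(s)-P_1(T))(K_1-I)\Delta$, with $s\in[s_1,t]$. Thus
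\[
\|\hat x_1(t)-K_1\Delta_1(t)\|^2\le c\delta^2+c(h_1+|t-T|)^3 .
\]
Since $\E|\tau-T|^3\le\delta^2$, the average of the right side over $\mu$ is $o(h_1)$.

Adding the three estimates gives $\|\hat x(\tau)-X\|^2=o(\sigma)$. Moreover, $\E[|X|^2\,|\,\tau]\le c(1+\sigma)$, so
\[
\|(\Phi(\tau,T)-I)X\|^2\le c\delta^2(1+\sigma)=o(\sigma).
\]
As $x(\tau)=\Phi(\tau,T)\hat x(\tau)$, we conclude that $\|x(\tau)-X\|^2=o(\sigma)$. Together with \eqref{covX}, this proves \eqref{approx}.
\end{proof}

\begin{corollary}\label{cor:floor}
Under the assumptions of Theorem~\ref{thm:main}, uniformly over log-concave laws with mean $T$,
\[
\eta(\mu)=\sum_{j=1}^{n-1}(h_j-h_{j-1})\trace\big(Q_j(T)W(T)\big)+o(h_1).
\]
\end{corollary}

\begin{proof}
Evaluate all matrices at $T$, and let $\Sigma_*\triangleq\sum_{j=1}^{n-1}(h_j-h_{j-1})Q_jWQ_j$. Its trace is the displayed sum, and is at most $ch_1$. Since $Q_iQ_j=Q_j$ for $i\le j$, we have $\gamma(\Sigma_*)\ge0$. By Theorem~\ref{thm:main}(ii), for each fixed $\alpha>0$ the matrix $\Sigma_*+\alpha h_1I$ is reachable when $\delta$ is small. This gives the upper bound.

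Conversely, let $\Sigma_1\in\mathcal R$. Apply Theorem~\ref{thm:main}(i) to an orthonormal basis of the range of each projector $Q_j-Q_{j+1}$, $0\le j\le n-1$, and add. The result is
\[
\trace\Sigma_1+n\varepsilon(h_1+\trace\Sigma_1)\ge\sum_{j=0}^{n-1}h_j\trace\big((Q_j-Q_{j+1})W\big)=\trace\Sigma_* .
\]
Since $\varepsilon$ is arbitrary, the lower bound follows.
\end{proof}

\subsection{The Worst Terminal Time With a Given Variance}

For noise that is unmatched at $T$, the floor of a log-concave law lies between constant multiples of $\delta$ and $\delta L$. Without log-concavity it can vanish, by Theorem~\ref{thm:contr}. It can also be much larger, and the following theorem, proved in the Appendix, gives the largest possible order.

\begin{theorem}\label{thm:worst}
Let $(A,B)$ be uniformly controllable and index invariant. Suppose that, for some $2\le r\le n$, we have $Q_r(t)W(t)=0$ on $[0,1]$ and $Q_{r-1}(T)W(T)\ne0$. There are $c_1,c_2>0$ such that, for all small $\delta$,
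\[
c_1\delta^{1/r}\le\sup_\mu\eta(\mu)\le c_2\delta^{1/r},
\]
where $\mu$ ranges over all laws on $(0,1]$ with mean $T$ and standard deviation $\delta$. The upper bound is achieved by a control that depends on $\mu$ only through $T$ and $\delta$.
\end{theorem}

For constant coefficients and unmatched noise, such an $r$ always exists.

\section{Examples}\label{sec:ex}

Our first example is the hovering vehicle of \cite{LT}, a double integrator whose noise acts on the velocity. Add a gust that acts directly on the position with intensity $W_{11}>0$. For a fixed terminal time, every positive definite covariance is still reachable.

Now let $\tau$ be Gaussian, conditioned on a fixed interval in $(0,1)$ centered at $T$, with standard deviation $\delta$. Then $h_j\sim2\delta\sqrt{jL}$. Fix a $2\times2$ matrix $M\succ0$ and consider the target $\Sigma_1=2\delta\sqrt L\,M$. By Theorem~\ref{thm:main}, for all small $\delta$ this target is reachable if $M_{11}>W_{11}$ and unreachable if $M_{11}<W_{11}$. By Corollary~\ref{cor:tight}, if $\delta$ is held fixed and one steers to $\varepsilon I$ at time $T$, then $\E|x(\tau)|^2\to\infty$ as $\varepsilon\to0$.

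Our second example is a chain of $n\ge2$ integrators,
\[
\dd x_i=x_{i+1}\,\dd t+\dd m_i\quad(i<n),\qquad \dd x_n=u\,\dd t+\dd m_n,\qquad W=I .
\]
Here $Q_j$ projects onto the first $n-j$ coordinates. Condition \eqref{lmi} asks that the leading principal block of $\Sigma_1$ of order $n-j$ have no eigenvalue below $h_j$. Corollary~\ref{cor:floor} gives $\eta(\mu)\sim h_1+\dots+h_{n-1}$, and Theorem~\ref{thm:worst} applies with $r=n$. The table compares laws having the same mean and variance. The Gaussian and Laplace laws are truncated as above.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Law of $\tau$ & $h_j$ to leading order & Floor $\eta(\mu)$\\
\hline
Any law satisfying \eqref{H} & & $0$\\
Uniform & $\sqrt3\,\delta$ & $\sim\sqrt3\,(n-1)\,\delta$\\
Gaussian & $2\delta\sqrt{jL}$ & $\sim2\big(1+\sqrt2+\dots+\sqrt{n-1}\big)\,\delta\sqrt L$\\
Laplace & $\sqrt2\,j\,\delta L$ & $\sim n(n-1)\,\delta L/\sqrt2$\\
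Supremum over all laws & & of order $\delta^{1/n}$\\
\hline
\end{tabular}
\end{center}

\section{Concluding Remarks}

We have determined how much uncertainty in the terminal time the controllability of the state covariance tolerates under unmatched noise, and how much accuracy is lost under small timing errors. Theorem~\ref{thm:main} is asymptotic, and its tolerance is proportional to $h_1+\trace\Sigma_1$. It therefore does not decide targets whose eigenvalues have very different orders of magnitude. That regime remains open, as does the case of a terminal time that depends on the state.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:lc}]
We use three standard facts about a log-concave density with mean $T$ and standard deviation $\delta$ \cite[Section 5]{LV}: the functions $F$ and $S$ are log-concave, $F(T)$ and $S(T)$ are at least $1/e$, and $w\le1/\delta$.

By Chebyshev's inequality, $F(T-3\delta)\le1/9$. Thus $\log F$ rises by more than $1$ on $[T-3\delta,T]$. Concavity, and the same argument for $S$, give
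\begin{equation}\label{tails}
F(T-a),\ S(T+a)\le e^{-a/(3\delta)},\qquad a\ge3\delta .
\end{equation}
Hence $h_1\le6\delta L$. Also $1/e-\delta^2\le F(T)-F(T-h_1)\le h_1/\delta$, so $h_1\ge\delta/4$.

On $[T-h_1,T]$, the function $\log F$ rises by at least $2L-1\ge L$. By concavity,
\[
F(t-a)\le F(t)\,e^{-aL/h_1},\qquad t\le T-h_1,\quad a\ge0 .
\]
Taking $t=T-h_1$ and $a=h_j-h_1$ gives $h_j\le(2j-1)h_1$, which finishes (a). Taking $t=T-h_j$ and $a=\ell$ gives
\[
\ell^{-2j}F(T-h_j-\ell)\le(4\sqrt L)^{2j}e^{-\sqrt L}=o(1),
\]
which is (b).

For (c), define $s$ and $b$ by $F(s)=\delta^{2j}e^{\sqrt L}\le\delta$ and $S(b)=\delta$. Then $T-h_j\le s<T<b<\bar t$, and $b-s\le c\delta L$ by (a) and \eqref{tails}. Concavity gives
\[
\frac{w(s)}{F(s)}\ge\frac{\log F(T)-\log F(s)}{T-s}\ge\frac1{b-s},
\]
and likewise $w(b)/S(b)\ge1/(b-s)$. A log-concave function takes its minimum over an interval at an endpoint. Therefore $w\ge F(s)/(b-s)$ on $[s,b]$, and
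\[
(b-s)^{2j-2}\int_s^b\frac{\dd t}{w}\le\frac{(b-s)^{2j}}{F(s)}\le cL^{2j}e^{-\sqrt L}=o(1).
\]

Next, let $\alpha\triangleq1-L^{-1/2}$. Concavity on $[T-h_j,T]$ gives $\log F(T-\alpha h_j)\ge-2jL\alpha-1\ge\log F(s)$. So $\alpha h_j\le T-s\le h_j$. Since $\mathbb P(\tau\notin(s,b])\le2\delta$, the Cauchy--Schwarz inequality gives
\[
\Big|\int_{(s,b]}(t-s)\,\mu(\dd t)-(T-s)\Big|\le\sqrt{2\delta}\,(\delta+h_j)=o(h_1),
\]
and (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Evaluate $Q_j$ and $W$ at $T$. Starting from $X_0\triangleq\Sigma\succ0$, we construct matrices $X_j$ such that
\begin{equation}\label{ind}
0\preceq X_j\preceq\Sigma,\qquad Q_iX_jQ_i=Q_i(\Sigma-h_jW)Q_i\quad(j\le i\le n).
\end{equation}
Given $X_{j-1}$, let $M\triangleq Q_jX_{j-1}Q_j$. By \eqref{ind} and the definition of $\gamma$,
\begin{equation}\label{Mbound}
M\succeq(h_j-h_{j-1})Q_jWQ_j+\gamma(\Sigma)Q_j .
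\end{equation}
With $M^+$ the pseudoinverse of $M$, put
\[
K_j\triangleq X_{j-1}M^+,\qquad X_j\triangleq X_{j-1}-(h_j-h_{j-1})K_jWK_j\t .
\]
By \eqref{Mbound}, $\range M=\range Q_j$ and $|M^+|\le1/\gamma(\Sigma)$. Hence $K_jQ_j=K_j$, $Q_jK_j=Q_j$, and $|K_j|\le|\Sigma|/\gamma(\Sigma)$. The identity $Q_jK_j=Q_j$ is the required range condition. It also gives $Q_iK_j=Q_i$ for $i\ge j$, and so the equality in \eqref{ind}. Finally, \eqref{Mbound} and the Schur complement inequality give
\[
(h_j-h_{j-1})K_jWK_j\t\preceq K_jMK_j\t=X_{j-1}M^+X_{j-1}\preceq X_{j-1}.
\]
Thus $0\preceq X_j\preceq X_{j-1}$. Take $\Sigma'\triangleq X_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
For a unit vector $v$, let $f\triangleq\hat B\t v$. Then $f^{(k)}(t)=\Gamma_k\t(t)\Phi(T,t)\t v$ for $k\le n$. Put $\beta\triangleq\sum_{k<n}\ell^k|f^{(k)}(\theta)|$. Uniform controllability gives $\beta\ge c\ell^{n-1}$.

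On $[s,s+\ell]$, the function $f$ differs by at most $c\ell^n$ from its Taylor polynomial of degree $n-1$ at $\theta$. The substitution $t=\theta+\ell y$ maps $[s,s+\ell]$ to a unit interval in $[-2,3]$. On such intervals, the $L^2$ norm of a polynomial of degree less than $n$ is uniformly equivalent to the sum of the norms of its coefficients. Hence, for some $\ell_0>0$ and all $\ell\le\ell_0$,
\[
(v\t Nv/\ell)^{1/2}\ge c_1\beta-c_2\ell^n\ge c_1\beta/2>0 .
\]

Since $\Theta_j$ has constant rank, $\xi=\Phi(T,\theta)\Theta_j(\theta)a$ for some $a$ with $|a|\le c|\xi|$. Therefore
\[
(v\t\xi)^2\le c|\xi|^2\ell^{2-2j}\beta^2\le c|\xi|^2\ell^{1-2j}\,v\t Nv .
\]
The claim follows from $\xi\t N^{-1}\xi=\max_v(v\t\xi)^2/(v\t Nv)$. If $\ell>\ell_0$, then $N$ dominates the Gramian of $[s,s+\ell_0]$. That Gramian is at least $cI$ by the case $j=n$, $\theta=s$ just proved, and the claim follows again.
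\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(Lower bound) Let $a\triangleq(3\delta^2)^{1/(2r)}$ and $\alpha\triangleq a^{2r-2}$. Let $\tau$ equal $T$ with probability $1-\alpha$, and be uniform on $[T-a,T+a]$ otherwise. Its mean is $T$, and its variance is $\alpha a^2/3=\delta^2$. Moreover,
\[
a^{r-2}\Big(\int_{T-a}^T\frac{\dd t}{w}\Big)^{1/2}=\sqrt2 .
\]
Choose a unit vector $v$ with $v\t Q_{r-1}WQ_{r-1}v>0$ at $T$. Apply \eqref{lower} with $j=r-1$, $s=T-a$, and $s'=t=T$, and then use \eqref{CS}. For small $\delta$ and every $u\in\mathcal U$,
\[
\sqrt a\le c\big(\|x(T)\|+\|x(\tau)\|\big).
\]
Since $(1-\alpha)\|x(T)\|^2\le\|x(\tau)\|^2$, we obtain $\eta(\mu)\ge ca\ge c\delta^{1/r}$.

(Upper bound) Let $t_k\triangleq T(1-2^{-k})$ and $\ell_k\triangleq t_{k+1}-t_k=T-t_{k+1}$. Choose $M$ with $\delta^{1/r}\le\ell_M<2\delta^{1/r}$. Shift by $-\hat x(0)$ on $[t_0,t_1]$. For $1\le k\le M$, shift by $\xi_k\triangleq\hat m(t_{k-1})-\hat m(t_k)$ on $[t_k,t_{k+1}]$, and let $N_k$ be the Gramian of that interval. Apply no control after $t_{M+1}$.

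We have $t_k-t_{k-1}=2\ell_k$ and $\range\hat W(\theta)\subset\mathcal V_r(\theta)$. So Lemma~\ref{lem:gram} gives
\[
\E[\xi_k\t N_k^{-1}\xi_k]=\int_{t_{k-1}}^{t_k}\trace\big(N_k^{-1}\hat W(\theta)\big)\,\dd\theta\le c\,\ell_k^{2-2r}.
\]
On $[t_k,t_{k+1}]$ with $1\le k\le M$, the state is $\hat x(t)=\hat m(t)-\hat m(t_{k-1})+\int_{t_k}^t\hat Bu\,\dd\theta$. By \eqref{peak}, $\|x(t)\|^2\le c\ell_k^{3-2r}$ there. The same bound holds for $k=0$, since $\ell_0=T/2$ is fixed. After $t_{M+1}$ we have $\|x(t)\|^2\le c(t-t_M)$.

For any law with mean $T$ and standard deviation $\delta$, Chebyshev's inequality gives $F(t_{k+1})\le\delta^2/\ell_k^2$. Hence
\[
\E|x(\tau)|^2\le c\,\delta^2\sum_{k=0}^M\ell_k^{1-2r}+c(\ell_M+\delta)
\le c\big(\delta^2\ell_M^{1-2r}+\ell_M\big)\le c\,\delta^{1/r}.\qedhere
\]
\end{proof}

\end{document}
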